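# How Much Can a Crowd Learn Without Sharing Its Examples?

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting can drive the error of learners who see only k examples each to zero. We ask whether a crowd of such learners can do the same by aggregation alone. Each learner holds a private, noise-free sample of size k. All learners see the query point, and they may exchange any finite number of bits, fixed before the distribution is chosen.

For the exclusive-or of two thresholds in the real plane, we prove that the best worst-case error of any crowd is $2^{-\Theta(k)}$. The lower bound, $4^{-k}/20$, holds for every crowd size and aggregation rule, even with discussion and shared randomness. It also applies to halfspaces in $\mathbb R^3$. The upper bound uses one bit per learner, in a finite crowd whose size we do not bound. By comparison, every majority vote of i.i.d. learners has error $\Omega(1/k^2)$ on this task. For $n$ stripes on the real line, we show that $\Theta(\log n)$ examples per learner are necessary and sufficient for small constant error.

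## 1. Can a crowd do the work of a booster?

Pareek & Ravikumar (2013) taught categories to human workers with 5 to 20 examples each and combined the workers by boosting. They regarded this as a different problem from aggregating the answers of a crowd. One difference is visible in their protocol: each worker is questioned about examples that may later be used to teach other workers.

We ask whether this step is necessary. Suppose that every learner keeps its examples private. In return, we allow any number of learners, any learning algorithms, a discussion of the query, and any rule for reaching a verdict. For some tasks this is enough. To learn an increasing threshold on the line, one example per learner suffices, because in a large crowd someone usually holds an example that forces the answer.

We determine what happens for a task with two thresholds: the *biconditional* rule "both features are large, or both are small".

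| Method, with k examples per learner | Worst-case error |
|---|---|
| One learner | $\Theta(1/k)$ (classical) |
| Majority of any number of i.i.d. learners | at least $1/(8k^2)$ |
| Best crowd, of any size | $2^{-\Theta(k)}$ |
| Boosting, with k a large enough constant | arbitrarily small (classical) |

We make three contributions.

(a) No crowd has worst-case error below $4^{-k}/20$ on this task. So aggregation cannot replace boosting, even for a class of constant VC dimension.

(b) A nonlinear rule applied to one-bit answers reaches error $O(k2^{-k/9})$. So majority voting is exponentially far from the best use of a crowd.

(c) For $n$ stripes on the line, every crowd is near chance when $k\le 0.99\log_2 n$, and some crowd has vanishing error when $k\ge 10\log_2 n$.

The lower bounds need an unbounded domain and a communication budget that does not depend on the distribution. On a fixed finite domain, learners could simply transmit their examples.

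**Related work:** Crowdsourcing models usually treat workers as fixed noisy labelers (Dawid & Skene, 1979; Awasthi et al., 2017; Heinecke & Reyzin, 2019). In our model, errors come from limited training. One learner can achieve error $O(d/k)$ in VC dimension $d$ (Haussler et al., 1994), and so can a majority of three consistent learners (Aden-Ali et al., 2024; Rawal & Zhivotovskiy, 2026). These results do not address unlimited crowds. Lower bounds for parallel boosting (Karbasi & Larsen, 2024) use an adversarial weak learner, whereas our learners may be designed for the task.

Our model is closest to k-wise statistical queries (Blum et al., 2003). Feldman & Ghazi (2017) separate $k$ from $k+1$ using a class whose dimension grows with $k$. We use one fixed class for all $k$, and we let the queries depend on the test point.

Several tools are borrowed.

- Ramsey reductions to comparisons appear in Moran et al. (1985) and Alon et al. (2019). To allow shared randomness, we add the stability of inner products (Krivine & Maurey, 1981).
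- Our statistics are the iterated integrals of Chen (1957), a continuous form of subsequence counts. Distinct strings of length $\exp(O(\log^2k))$ can share all such counts up to length $k$ (Dudík & Schulman, 2003). We reach exponential resolution because the decoder only has to be right at most points.
- The decoder uses the method of refinements (Christ, 1998; Tao & Wright, 2003).
- The lower bounds use the classical fact that groups of polynomial growth carry almost invariant measures.
- The bound for majority votes adapts an argument of Beigel (1994).

**Applications:** The lower bound applies to any prediction service in which clients keep k examples each and send a bounded total number of bits about a query. The upper bound shows that, in principle, one gains a great deal by asking learners where their examples lie relative to the query.

## 2. Crowds of Limited Learners

We first define the model and the tasks. We then give the algorithm and state the results.

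**Crowds:** Let $P$ be a distribution of examples $(x,y)$, with $y\in\{\pm1\}$, that is labeled without error by a member of a class $\mathcal C$. A *crowd* consists of $N$ learners with independent private samples $S_i\sim P^k$. An independent example $(x,y)\sim P$ is drawn, and $x$ is announced together with a random seed $\omega$.

The learners then write $B$ bits on a public board. The next speaker is determined by $x$, $\omega$ and the board. The bit written may also depend on the speaker's sample. The verdict is a function of $x$, $\omega$ and the final board. All functions are measurable, and $N$ and $B$ are arbitrary finite numbers. Define

$$\varepsilon_k(\mathcal C)=\inf_{\text{crowds}}\ \sup_P\ \Pr[\text{verdict}\ne y].$$

**Tasks:** The class $\mathrm{XOR}$ consists of the biconditionals

$$x\mapsto\sigma\,\mathrm{sgn}(x_1-a)\,\mathrm{sgn}(x_2-b),\qquad x\in\mathbb R^2,\quad a,b\in\mathbb R,\quad\sigma=\pm1,$$

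where $\mathrm{sgn}(0)=1$. The class $\mathrm{STRIPES}_n$ consists of the functions $\mathbb R\to\{\pm1\}$ that are constant on each part of a partition into at most $n$ intervals.

**Boosting:** Both tasks are easy if learners can be questioned about one another's examples. Since $\mathrm{XOR}$ has constant VC dimension, any consistent learner with a large enough constant sample is a weak learner and can be boosted (Schapire, 1990). For stripes, one example per learner suffices. Pairwise comparisons identify the nearest example to the left of the query, and copying its label has error at most $n/(N+1)$.

**Proposed algorithm:** Algorithm 1 asks each learner one yes-or-no question, and all questions can be asked at once. We write $z^1,\dots,z^k$ for the points in a learner's sample.

> **Algorithm 1** CrowdDecode
>
> **Input:** query $x$, group size $M$, decoder $\psi$.
>
> 1. Give $x$ and every example an independent uniform tag. Use the tags to break ties in each coordinate.
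> 2. For each $w\in\{\pm1\}^j$ with $1\le j\le k$, ask $M$ new learners whether their first $j$ examples have labels $w$ and satisfy $z^1_1<\dots<z^j_1<x_1$. Let $\hat V_w$ be the fraction who say yes.
> 3. (XOR only.) For each $y=\pm1$, ask $M$ new learners whether every biconditional consistent with their first seven examples gives $x$ the label $y$. If anyone says yes, return $y$.
> 4. Return $+1$ with probability $\psi(\hat V)$, and $-1$ otherwise.

**Remark:** The tag of $x$ is the only shared randomness. It can be removed at arbitrarily small cost in error. Run one copy of the crowd for each tag in a fine grid, and let the aggregator select a copy at random. This works because the output probability is Lipschitz in the tag, uniformly in $P$ and $x$.

**Decoding:** Consider a distribution of $(u,y)$ on $[0,1]\times\{\pm1\}$ with $u$ uniform. For $w\in\{\pm1\}^j$, let $V_w(u)$ be the probability that $j$ independent examples have labels $w$ and satisfy $u^1<\dots<u^j<u$. Step 2 estimates the vector $V(u)=(V_w(u))_{1\le|w|\le k}$. Write $\ell_{+1}=1-\psi$ and $\ell_{-1}=\psi$ for the losses of a decoder.

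**Proposition 2.1** *There is an absolute constant $C$ such that, for every $k$, some continuous decoder $\psi$ with values in $[0,1]$ has the following property. For every such distribution, and every interval $I$ on which the label is almost surely a constant $y$,*

$$\int_I\ell_y(V(u))\,du\le\beta_k:=Ck\,2^{-k/9}.$$

**Analysis:** Our main result is the following.

**Theorem 2.2** *For every $k\ge1$,*

$$\frac{4^{-k}}{20}\le\varepsilon_k(\mathrm{XOR})\le2\beta_k.$$

**Corollary 2.3** *The same lower bound holds for depth-two decision trees in $\mathbb R^2$ and for halfspaces in $\mathbb R^3$. If a crowd for $\mathrm{XOR}$ is shown $m$ independent test points together and must label them all, its worst-case average error is at least $4^{-k}/(60m)$.*

The last statement covers aggregators, such as that of Dawid & Skene, that compare workers on a batch of fixed size. It gives no floor when the batch may grow without bound.

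**Theorem 2.4** *There is an absolute constant $C'$ such that, for $n\ge2$ and $k\ge1$,*

$$\frac12-C'\sqrt{\frac{2^k\log n}{n}}\le\varepsilon_k(\mathrm{STRIPES}_n)\le n\beta_k.$$

**Proposition 2.5** *Suppose that any finite number of learners run the same randomized algorithm, with independent coins and $k$ examples each. Their majority vote, with ties broken by a fair coin, has worst-case error at least $1/(8k^2)$ on $\mathrm{XOR}$.*

## 3. Proofs and Results

We first develop two general tools and then treat the decoder and the two tasks.

### 3.1. Setup

**Paths and signatures:** Fix an alphabet of two or four letters. Consider real polynomials in noncommuting variables $X_q$, one for each letter $q$, with all monomials of degree above $k$ set to zero.

A *path* is a finite sequence $(q_1,t_1)\cdots(q_p,t_p)$ of letters $q_i$ and lengths $t_i\ge0$. It labels consecutive subintervals of $[0,T]$, where $T=\sum t_i$. Its *signature* is

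$$e^{t_1X_{q_1}}\cdots e^{t_pX_{q_p}}.$$

The coefficient of a word $w$ is the volume of the set of tuples $u_1<\dots<u_{|w|}$ whose letters spell $w$. The degree-one coefficients sum to $T$. Let $A_R$ be the set of signatures of paths of length at most $R$. It is bounded and $\sigma$-compact, and $A_RA_{R'}\subseteq A_{R+R'}$.

Signatures lie in the group $G=\exp\mathfrak g$, where $\mathfrak g=\bigoplus_{j\le k}\mathfrak g_j$ is the free nilpotent Lie algebra generated by the $X_q$. We use two standard facts.

- Lebesgue measure on $\mathfrak g$ gives a left- and right-invariant measure on $G$.
- For an alphabet of size $\alpha$, Witt's formula gives $(\alpha^j-2\alpha^{j/2})/j\le\dim\mathfrak g_j\le\alpha^j/j$ (Reutenauer, 1993).

Put $D=\dim\mathfrak g$ and $Q=\sum_jj\dim\mathfrak g_j$. In each degree $j$, choose words whose coefficients form a coordinate system on $\mathfrak g_j$. Use the coefficients of the same words as coordinates on $G$. The exponential map is then triangular with Jacobian one. So $G$ is identified with $\mathbb R^D$, and volume is invariant under left and right multiplication. Rescaling lengths gives

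$$\mathrm{vol}(A_R)=R^Q\,\mathrm{vol}(A_1).\tag{1}$$

**Lemma 3.1** *There are generators $Z_1,\dots,Z_D$, with repetitions allowed, such that $\Phi(t)=e^{t_1Z_1}\cdots e^{t_DZ_D}$ has a Jacobian determinant $J\not\equiv0$. In particular, $\mathrm{vol}(A_1)>0$. Moreover:*

*(i) Every point has at most $k^D$ preimages at which $J\ne0$.*

*(ii) Put $J_D=J$. Let $e_i$ be the degree of $J_i$ in $t_i$, and let $J_{i-1}$ be the corresponding leading coefficient. Then $\sum e_i\le(k-1)D$ and $|J_0|\ge(k!)^{-D}$.*

*Proof.* The first claim is the argument of Krener (1974). Suppose a product of $j<D$ factors has rank $j$ somewhere, so that it locally parametrizes a $j$-dimensional submanifold. If every vector field $V\mapsto VX_q$ were tangent to this submanifold, all their brackets would be too. But the brackets span a space of dimension $D$. So appending some generator raises the rank.

Since $J$ is a nonzero polynomial, it is nonzero at some positive $t$ with $\sum t_i<1$. Hence $\mathrm{vol}(A_1)>0$.

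Each coordinate of $\Phi$ has degree at most $k$, so (i) is Bézout's bound. Each coordinate of $k!\,\Phi$ has integer coefficients. Thus $(k!)^DJ$ is an integer polynomial of degree at most $(k-1)D$. One of the terms of $J$ is $J_0\prod t_i^{e_i}$, which gives (ii). ∎

With two letters, the sequence $Z_i$ must alternate. By symmetry it can start with either letter.

**Views:** Suppose that a sample $S$ and a point $x$ in the plane have no ties in either coordinate. Their *pattern* records the labels of $S$ and the two coordinate orders of the $k+1$ points. The *view* $v(P,x)$ is the vector of pattern probabilities for $S\sim P^k$, where samples with ties are not counted. Call $P$ *diffuse* if neither coordinate marginal has atoms. For stripes, we add a second coordinate that the class and the crowd both ignore.

**Lemma 3.2** *Let $\mathcal C$ be $\mathrm{XOR}$ or $\mathrm{STRIPES}_n$. Let $P$ be a random diffuse distribution realizable by $\mathcal C$, and draw $(x,y)\sim P$. Then $\varepsilon_k(\mathcal C)$ is at least the Bayes error of predicting $y$ from $v(P,x)$.*

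*Proof.* Fix a crowd, and let $p(P,x)$ be the probability that its verdict is $+1$.

*Step 1: the crowd depends on one vector.* For each learner $i$ and final board $\tau$, consider the indicator that a sample $S$ is consistent with all bits that $i$ writes in $\tau$, given $x$ and $\omega$. Collect these $\Lambda=N2^B$ indicators into a vector $\phi(S,x)$ in the $L^2$ space of $(\omega,i,\tau)$, with $i$ and $\tau$ uniform. Then $\|\phi\|\le1$.

Put $F(P,x)=\mathbb E_{S\sim P^k}\phi(S,x)$. Given $\omega$, the probability of a board is the product over learners of the corresponding entries of $F$. Therefore

$$|p(P,x)-p(P',x)|\le\Lambda\|F(P,x)-F(P',x)\|.\tag{2}$$

*Step 2: Ramsey's theorem.* Fix a large $L$ and put $\delta=L^{-2}$. A *configuration* $(P,x)$ is a uniform distribution on $L$ labeled points, one of which is marked as $x$. We require its $2L$ coordinates to be distinct positive integers, with all first coordinates below all second coordinates.

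Round the following quantities to multiples of $\delta$:

- $p(P,x)$, for configurations $(P,x)$;
- $\langle\phi(S,x),\phi(S',x)\rangle$, for samples $S,S'$ and points $x$ with positive integer coordinates.

Finitely many applications of Ramsey's theorem give an infinite set $H$ of positive integers with the following property. When all coordinates lie in $H$, each rounded quantity depends only on the labels and on the order and equality relations among the coordinates. From now on, all coordinates lie in $H$.

*Step 3: interleaving does not matter.* Call $(S,S',x)$ *generic* if its $4k+2$ coordinates are distinct, with first coordinates below second coordinates. We claim that its inner product is within $O(k^2\sqrt\delta)$ of a number $\Gamma(\pi,\pi')\in[-1,1]$ that depends only on the patterns $\pi$ of $(S,x)$ and $\pi'$ of $(S',x)$.

Two arrangements with the same patterns are linked by at most $2k^2$ swaps of adjacent coordinates, one from $S$ and one from $S'$. Consider one swap. Place the other coordinates so that $2h+1$ elements of $H$ are free at the site of the swap, and put the coordinate of $S'$ at the middle one.

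Let $\phi_i$ be the value of $\phi(S,x)$ when the coordinate of $S$ is at the $i$th free element. By symmetry of the inner product, all $\langle\phi_i,\phi_j\rangle$ with $i\ne j$ lie in one interval of length $\delta$. So the averages of the first $h$ and the last $h$ vectors are at squared distance at most $2\delta+4/h$. Take inner products with $\phi(S',x)$ and let $h\to\infty$. This shows that the swap changes the inner product by $O(\sqrt\delta)$, and the claim follows.

*Step 4: only the view matters.* Take two configurations with views $v$ and $v'$. Move them, preserving order, so that they have the same marked point and no other common coordinate. This changes each value of $p$ by at most $\delta$. Two independent samples, each from either configuration, are generic except with probability $O(k^2/L)$. Hence

$$\|F(P,x)-F(P',x)\|^2=\sum_{\pi,\pi'}(v-v')_\pi(v-v')_{\pi'}\Gamma(\pi,\pi')+O(k^2/L).$$

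By (2), the two values of $p$ differ by at most $\Lambda\|v-v'\|_1+O(\Lambda k/\sqrt L)$. Define

$$g_L(v)=\min\Big\{1,\ \inf_{(P,x)}\big[p(P,x)+\Lambda\|v-v(P,x)\|_1\big]\Big\},$$

where the infimum is over configurations. This function is $\Lambda$-Lipschitz, and $g_L(v(P,x))$ is within $O(\Lambda k/\sqrt L)$ of $p(P,x)$ on every configuration.

*Step 5: discretization.* Draw the random $P$, and then draw $L$ examples from it, the first being $(x,y)$. Move their coordinates, preserving order on each axis, to the first $2L$ elements of $H$. The resulting configuration is realizable, and by exchangeability its marked point is a uniformly random one of its points.

As $L\to\infty$, the view of this configuration converges in mean to $v(P,x)$. So the worst-case error of the crowd is at least the error of the randomized prediction $g_L(v(P,x))$, minus $o(1)$. The error of that prediction is at least the Bayes error. ∎

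### 3.2. Results

#### 3.2.1. The Decoder

We prove Proposition 2.1, using the alphabet $\{\pm1\}$. A *$y$-line* is a curve $t\mapsto Ve^{tX_y}$ in $G$, with length measured by $t$. We will color $\overline{A_2}$ so that every $y$-line has only a short part of color $-y$. The reason this is possible is that $\overline{A_2}$ has very small volume.

We may assume that $k$ is large and $\beta_k\le1$, since otherwise the proposition is trivial for a large enough $C$.

**Lemma 3.3** *Let $r=\lfloor k/3\rfloor$. For large $k$, $\mathrm{vol}(\overline{A_2})\le(120\cdot2^{-r^2})^D$.*

*Proof.* Use the $\ell^1$ norm on coefficients, which is submultiplicative. For a path of length $\lambda$, the degree-$j$ part of the signature has norm $\lambda^j/j!$.

Cut a path of length at most 2 into $2^{r+1}$ pieces of length at most $2^{-r}$. In the signature of each piece, delete the terms of degree above $r$. Then round the remaining nonconstant coefficients, of which there are fewer than $2^{r+1}$, down to multiples of $2^{-(r+1)^2}$.

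Each of these two operations changes the signature of the piece by at most $2^{-r(r+1)}$, and neither increases its norm. So the product over all pieces changes by at most

$$e^2\cdot2^{r+1}\cdot2\cdot2^{-r(r+1)}\le30\cdot2^{-r^2}.$$

The number of possible rounded products is at most $2^{(r+1)^24^{r+1}}$. For large $k$ this is at most $2^D$, since $D\ge2^k/(2k)$. Thus $\overline{A_2}$ is covered by $2^D$ closed cubes of side $60\cdot2^{-r^2}$. ∎

**Peeling:** Write $\beta=\beta_k$ and $K_0=\overline{A_2}$. For $j=1,\dots,D$, define the Borel set

$$K_j=\big\{V\in K_{j-1}:\ \big|\{t:Ve^{tZ_{D+1-j}}\in K_{j-1}\}\big|>\beta\big\}.$$

We claim that $K_D$ is empty if $C$ is large enough.

Suppose that $V\in K_D$. We can then choose $t_1,\dots,t_D$ in turn, each from a set of measure above $\beta$, so that

$$Ve^{t_1Z_1}\cdots e^{t_iZ_i}\in K_{D-i}\quad\text{for every }i.$$

Pólya's inequality states that a monic real polynomial $f$ of degree $d\ge1$ satisfies $|\{t:|f(t)|\le a^d\}|\le4a$ (see Borwein & Erdélyi, 1995). So at step $i$ we can discard measure at most $\beta/2$ and also require

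$$|J_i|\ge(\beta/8)^{e_i}|J_{i-1}|.$$

By Fubini's theorem, the remaining choices form a set $E\subset\mathbb R^D$ of measure at least $(\beta/2)^D$. By Lemma 3.1(ii), $|J|\ge(\beta/8)^{(k-1)D}(k!)^{-D}$ on $E$. Since $V\Phi(E)\subseteq K_0$, the area formula and Lemma 3.1(i) give

$$\mathrm{vol}(K_0)\ge k^{-D}\int_E|J|\ge\left(\frac{(\beta/8)^k}{k\cdot k!}\right)^D.$$

With Lemma 3.3, this yields

$$\beta\le8\,(120\,k\cdot k!)^{1/k}\,2^{-r^2/k}=O(k2^{-k/9}).$$

This is false for large enough $C$, which proves the claim.

**Coloring:** If a point is removed in a round that uses the generator $X_y$, give it the color $\chi=-y$. Fix a $y$-line, and consider the first round with generator $X_y$ that removes any of its points. At that moment the remaining part of the line has length at most $\beta$, and all of it is removed. So every $y$-line has length at most $\beta$ of color $-y$.

**Smoothing:** For $V\in\overline{A_1}$, let $\psi(V)=\Pr[\chi(UV)=+1]$, where $U$ is uniform on $A_1$. This function is continuous, because translation is continuous in $L^1(G)$. Left multiplication maps $y$-lines to $y$-lines and preserves length. Hence $\ell_y$ integrates to at most $\beta$ over the part of any $y$-line in $\overline{A_1}$. Extend $\psi$ continuously to all coefficient vectors, keeping its values in $[0,1]$.

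Finally, regard $V(u)$ as a polynomial with constant term one. Sorting the labels within the cells of a fine partition of $[0,u]$ shows that $V(u)$ is a limit of signatures of paths of length $u$. So $V(u)\in\overline{A_1}$. On an interval with constant label $y$, we have $V(u+t)=V(u)e^{tX_y}$, so $V$ moves along a $y$-line. This proves Proposition 2.1. ∎

#### 3.2.2. Biconditional Task

**Upper bound in Theorem 2.2:** We may assume that $k\ge7$. Algorithm 1 uses only labels and comparisons. After breaking ties, we can therefore replace each coordinate by its quantile. So assume that $P$ lies on $[0,1]^2\times\{\pm1\}$ and has uniform marginals.

Step 3 almost surely makes no error. Let $c_y(P,x)$ be the probability that a learner says yes to the label $y$ in that step.

**Lemma 3.4** *There are at most two vertical strips, each with an almost surely constant label, such that $c_y(P,x)>0$ for $P$-almost every $(x,y)$ outside them.*

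*Proof.* For $\sigma=\pm1$, let $W_\sigma\subseteq[0,1]^2$ be the compact set of $(a,b)$ for which the biconditional $(a,b,\sigma)$ has zero error.

Take $(a,b),(a',b')\in W_\sigma$. The two rules differ on the symmetric difference of the vertical strip between $a,a'$ and the horizontal strip between $b,b'$. This set is null. So, up to null sets, both strips equal their intersection, which lies in a single quadrant of $(a,b)$.

Let $I_\sigma$ be the smallest interval containing the first coordinates of $W_\sigma$. By the previous paragraph, the label is almost surely constant on the strip $x_1\in I_\sigma$. Also, almost every point whose second coordinate occurs in $W_\sigma$ lies in this strip.

Now take $(x,y)$ in the support of $P$ such that no zero-error rule has $a=x_1$ or $b=x_2$. This holds for almost every example outside the two strips. For an example $(z,y')$, consider the adjusted label $y'\,\mathrm{sgn}(z_1-x_1)$. It is not almost surely a threshold function of $z_2$, in either orientation. So the ranges of $z_2$ for the two adjusted labels overlap. With positive probability, three examples therefore have adjusted labels that alternate in the order of $z_2$.

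For small $\eta>0$, this event still has positive probability if we also require $|z_1-x_1|>\eta$ for all three examples. Such a triple excludes every rule with $|a-x_1|\le\eta$. In the same way, after decreasing $\eta$, a second triple excludes every rule with $|b-x_2|\le\eta$.

Every remaining rule is constant near $x$. A seventh example near $x$ with label $y$, which also has positive probability, now forces the label of $x$. ∎

Since $\psi$ is uniformly continuous on the unit cube, the error of Algorithm 1 is at most $f_M(P)+o(1)$ as $M\to\infty$, uniformly in $P$, where

$$f_M(P)=\int(1-c_y(P,x))^M\,\ell_y(V(x_1))\,dP(x,y).$$

By Lemma 3.4 and Proposition 2.1, $f_M(P)$ decreases to a limit that is at most $2\beta_k$.

It remains to choose one $M$ for all $P$. With uniform marginals, ties and decision boundaries are null sets. So the error of a rule is jointly weakly continuous in $(P,a,b)$, and pattern probabilities are jointly continuous in $(P,x)$. The realizable distributions with uniform marginals therefore form a compact set, on which each $f_M$ is continuous.

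For any $\eta>0$, the open sets $\{f_M<2\beta_k+\eta\}$ increase with $M$ and cover this compact set. One of them must contain it. Hence $\varepsilon_k(\mathrm{XOR})\le2\beta_k$. ∎

**Lower bound in Theorem 2.2:** Use the four letters $q\in\{\pm1\}^2$. A path $\gamma$ of length $T$, with letter $q(u)$ at time $u$, defines a distribution $P_\gamma$ as follows. Draw $u$ uniformly from $[0,T]$, and output the point $u\cdot q(u)$ with label $q_1(u)q_2(u)$. This distribution is diffuse, and it is realized by the biconditional centered at the origin.

The pattern of a sample and the origin is determined by the letters of the sample and the order of their times. So $v(P_\gamma,0)$ is a function of the signature of $\gamma$.

Put $R=4Q$. Draw $U$ uniformly from $A_R$, and let $\gamma_U$ be a path of length at most $R$ with signature $U$. This choice can be made measurably, since $A_R$ is a countable union of continuous images of compact simplices. Draw $y_0=\pm1$ uniformly, put $q=(1,y_0)$, and let $P$ be the distribution of the path $(q,1)\gamma_U$.

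The first segment has label $y_0$ and mass at least $1/(R+1)$. Consider a query $x=sq$ on it. Seen from $x$, a length $s$ of the segment lies in direction $-q$, and a length $1-s$ lies in direction $q$. Almost all other points have both coordinates outside $[-1,1]$. Hence $v(P,x)$ equals the view from the origin for the path

$$(-q,s)\,(q,1-s)\,\gamma_U.\tag{3}$$

Fix $s$. For either value of $y_0$, the signature of (3) is uniform on a left translate of $A_R$ contained in $A_{R+1}$. By (1), the two translates share at least a fraction

$$2-(1+1/R)^Q\ge2-e^{1/4}>0.7$$

of their volume. So the Bayes error given the view is at least

$$\frac12\cdot\frac{0.7}{R+1}\ge\frac{0.07}{Q}\ge\frac{4^{-k}}{20},$$

where we used $Q\le\sum_{j\le k}4^j\le\frac43\,4^k$. Lemma 3.2 completes the proof. ∎

**Proof of Corollary 2.3:** The hard distributions obtained from Lemma 3.2 are supported on positive integer points. They are realized with $\sigma=+1$ and with positive thresholds that avoid the support. A biconditional is a depth-two decision tree, and $(x_1-a)(x_2-b)$ is an affine function of $(x_1,x_2,x_1x_2)$. This proves the first statement.

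These distributions remain realizable when the example $z_0=((0,0),+1)$ is added. Given a crowd for batches, we build a crowd for single queries. Each learner replaces each of its examples by $z_0$ with probability $1-1/m$. The query is placed at a random position among $m-1$ copies of $(0,0)$.

The average error of the batch crowd on $(1-1/m)\delta_{z_0}+P/m$ is at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$ times the error of the new crowd on $P$. Since $20e<60$, the second statement follows. ∎

**Proof of Proposition 2.5:** Apply Ramsey's theorem to the rounded mean vote of one learner on $(S,x)$. Discretize as in Step 5 of Lemma 3.2, and pass to a convergent subsequence as the rounding becomes finer. This gives a number $a_\pi\in[-1,1]$ for each pattern, with the following property. On every diffuse realizable $P$, a majority of independent votes with mean

$$f(P,x)=\sum_\pi a_\pi\,v_\pi(P,x)$$

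has error at most the worst-case error of the original vote. Wherever $yf\le0$, this majority errs with probability at least $1/2$.

Let $\Delta=\sup_\gamma|f(P_\gamma,0)|$. Choose a path $\gamma$ of length one and a label $y$ with $yf(P_\gamma,0)\le-\Delta/2$. Shrink $\gamma$ to length $1-t$, and put the segment $((1,y),t)$ in front of it.

For a query at fraction $s$ of this segment, the mean vote is a polynomial $g_s(t)$ of degree at most $k$. As in (3), it is also the mean vote at the origin for another path, so $|g_s|\le\Delta$ on $[0,1]$. Markov's inequality for polynomials gives $|g_s'|\le2k^2\Delta$ there.

At $t=1/(4k^2)$ we therefore have $yg_s(t)\le0$ for every $s$. The error is at least $t/2=1/(8k^2)$. ∎

#### 3.2.3. Stripe Task

**Upper bound in Theorem 2.4:** Pass to quantiles, apply Proposition 2.1 to each stripe, and let $M\to\infty$ in Algorithm 1. The convergence is uniform in $P$ because $\psi$ is uniformly continuous. ∎

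**Lower bound in Theorem 2.4:** We may assume that $2^k\le n$. Use the alphabet $\{\pm1\}$, for which $D\le2^k$ and $kD=O(2^k)$. Let

$$W_i=e^{t_1Z_1}\cdots e^{t_iZ_i},$$

where the generators alternate and the $t_i$ are independent exponential variables of mean one. Let $\delta_i$ be the total variation distance between the laws of $W_i$ and $W_{i+1}$.

**Lemma 3.5** $\ \sum_{i<n}\delta_i=O\big(\sqrt{2^k\,n\log n}\big)$.

*Proof.* For $i\ge D$, the variable $W_i$ has a density. Let $h_i$ be its differential entropy. The change of variables formula and Lemma 3.1(i) give

$$h_D\ge D+\mathbb E\log|J|-D\log k.$$

The density of $t_i$ is at most one, so $\mathbb E\log|t_i-z|\ge-2$ for every complex $z$. Factoring each $J_i$ in the variable $t_i$ and using Lemma 3.1(ii), we get

$$\mathbb E\log|J|\ge-D\log k!-2kD.$$

Each coordinate of $W_n$ is nonnegative and has mean at most $n^k$, so $h_n\le D(1+k\log n)$. Together these bounds give $h_n-h_D=O(2^k\log n)$.

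Right multiplication preserves volume. So $h_{i+1}-h_i$ is the mutual information between $t_{i+1}$ and $W_{i+1}$. Write $Z=Z_{i+1}$, and let $t,t'$ be independent exponential variables of mean one. Then $|t-t'|$ has the same law as $t$. Convexity, the triangle inequality through the law of $W_{i+1}$, and Pinsker's inequality give

$$\delta_i\le\mathbb E\,\mathrm{TV}\big(W_i,\,W_ie^{|t-t'|Z}\big)=\mathbb E\,\mathrm{TV}\big(W_ie^{tZ},\,W_ie^{t'Z}\big)\le\sqrt{2(h_{i+1}-h_i)}.$$

By Cauchy–Schwarz, $\sum_{i<n}\delta_i\le D+\sqrt{2n(h_n-h_D)}$, which proves the lemma. ∎

Now draw $n$ adjacent stripes with alternating labels and independent exponential lengths of mean one. Let $P$ be uniform on their union, and let $T$ be the total length. Both $T$ and the view from $x$ are functions of the pair of signatures to the left and right of $x$.

A query in stripe $i$ splits that stripe into lengths $s$ and $t$, with weight $T^{-1}e^{-s-t}\,ds\,dt$. So the law of the pair of signatures, restricted to this event, is $T^{-1}\nu_i$. Here $\nu_i$ is the product of the law of $W_i$ and the law of a reversed walk with $n-i+1$ steps, started at the right end. We have

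$$\int T\,d\nu_i=n+1,\qquad\mathrm{TV}(\nu_i,\nu_{i+1})\le\delta_i+\delta_{n-i}.$$

Stripes $i$ and $i+1$ have opposite labels. By Cauchy–Schwarz, their combined contribution to the error of any predictor based on the view is at least

$$\int T^{-1}\,d(\nu_i\wedge\nu_{i+1})\ge\frac{\big(1-\mathrm{TV}(\nu_i,\nu_{i+1})\big)^2}{n+1}\ge\frac{1-2\delta_i-2\delta_{n-i}}{n+1}.$$

Summing over odd $i<n$ shows that the Bayes error is at least

$$\frac{\lfloor n/2\rfloor-4\sum_{i<n}\delta_i}{n+1}.$$

Lemmas 3.5 and 3.2 complete the proof. ∎

Three questions remain open: the exact constant in the exponent of Theorem 2.2, whether the decoder can be made efficient, and whether crowds also reach exponentially small error for halfspaces or general decision trees.
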